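# Nondeterministic Space Complexity of the Coin Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The input to the coin problem is $n$ independent tosses of a coin whose probability of heads is $\frac12+\beta$ or $\frac12-\beta$. The task is to tell which, with error at most $1/3$ in each case. Braverman, Garg and Zamir (FOCS 2021) found a phase transition for read-once branching programs. For $\beta=n^{-c}$, the problem takes $\Theta(\log\log n)$ bits of memory if $0<c<1/3$, and $\Theta(\log n)$ bits if $1/3<c\le 1/2$.

We show that this transition disappears for nondeterministic programs, which still read the coins once, in a fixed order, and may err on both sides. Their space complexity is $\Theta(\log\log n)$ for every constant $0<c<1/2$. At $c=1/2$ we prove an upper bound of $O(\sqrt{\log n})$ bits, without a matching lower bound. The same memory suffices to compute majority on all but an arbitrarily small constant fraction of the inputs.

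At constant width, by contrast, nondeterminism saves only one state. The smallest bias detectable with width $w\ge2$ is $\Theta_w((\log n)^{1-w})$, as for deterministic width $w+1$.

The upper bounds read a Chinese remainder representation of the count through a single OR, and accumulate the resulting weak signal in a branching process. The lower bound combines König's theorem with an entropy inequality for partial permutations.

## 1 Introduction

**The coin problem.** About $\beta^{-2}$ tosses are necessary and sufficient to find the direction of a bias $\beta$. Counting the heads attains this bound, but needs many states. The coin problem asks how far the number of states can be reduced.

The usual model is the read-once branching program (ROBP). It reads the tosses in order, and its transitions may depend on the time. Its *width* $w$ is the number of states at each time, and its *space* is $\log w$.

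We study nondeterministic ROBPs (NROBPs). A state may now have any number of outgoing transitions for each value of the next toss. The input is accepted if some sequence of transitions ends in an accepting state. The program thus computes a Boolean function, and its error is measured over the coins.

**Prior results.** For deterministic programs of constant width $w\ge3$, the smallest detectable bias is $\Theta_w((\log n)^{2-w})$ [BV10, Ste13]. The same lower bound shows that polynomially small bias requires width $\Omega(\log n/\log\log n)$. Braverman, Garg and Woodruff [BGW20] proved that agreeing with majority on a $0.999$ fraction of the inputs requires width $n^{\Omega(1)}$.

Braverman, Garg and Zamir [BGZ21] located the boundary between these regimes. They showed that a deterministic program needs $\Omega(\beta^{-3})$ nodes in total, so its width is polynomial when $\beta\le n^{-1/3-\epsilon}$. They also constructed programs of width $O_\epsilon(\log n)$ for $\beta\ge n^{-1/3+\epsilon}$.

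Their lower bound follows one unit of probability mass as it splits and merges among the states. A nondeterministic program occupies many states at once, which raises the question of whether the exponent $1/3$ survives. As far as we know, the only earlier bounds for NROBPs are those inherited from ROBPs. Upper bounds carry over directly, and lower bounds pass through the subset construction, which turns width $w$ into $2^w$. For $1/3<c\le1/2$, this leaves the nondeterministic width anywhere between logarithmic and polynomial.

The table compares the widths in the two models. In the first row, $d\ge1$ is a fixed integer and $C_d$ is a sufficiently large constant.

| Bias $\beta$ | Deterministic | Nondeterministic upper bound | Nondeterministic lower bound |
|---|---|---|---|
| $C_d(\log n)^{-d}$ | $d+2$ | $d+1$, from [Ama09, BV10] | $d+1$ **[New]** |
| $n^{-c}$, $0<c<\frac13$ | $(\log n)^{1-o(1)}$ | $O(\log n)$ [BGZ21] | $\Omega\big(\sqrt{\log n/\log\log n}\big)$ **[New]** |
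| $n^{-c}$, $\frac13<c<\frac12$ | $n^{\Theta(1)}$ | $O(\log^2n/\log\log n)$ **[New]** | $\Omega(\log n)$, from [BGZ21] |
| $n^{-1/2}$ | $n^{\Theta(1)}$ | $2^{O(\sqrt{\log n})}$ **[New]** | $\Omega(\log n)$, from [BGZ21] |

**New upper bounds.** With nondeterminism, polylogarithmic width suffices for every constant exponent below the statistical limit $1/2$. At the limit itself, subpolynomial width suffices. The total number of nodes is then $\beta^{-2-o(1)}$. Hence neither the cubic bound of [BGZ21] nor the majority bound of [BGW20] extends to nondeterministic programs.

False positives are essential to the majority construction. Appendix B shows that polynomial width is needed again if no input with more tails than heads may be accepted.

**New lower bound.** The subset construction allows the possibility that constant width $w$ detects bias $(\log n)^{2-2^w}$. We replace the exponent $2^w-2$ by the optimal exponent $w-1$. For $\beta=n^{-c}$ with $c\le 1/3$, the same theorem raises the space lower bound from $\Omega(\log\log\log n)$ to $\Omega(\log\log n)$.

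**Main theorems.**

**Theorem 1.1** (Consequence of Theorem 4.3). *For every constant $0<c<1/2$ and all large $n$, an NROBP of length $n$ and width $O(\log^2 n/\log\log n)$ solves the coin problem with bias $n^{-c}$.*

**Theorem 1.2** (Theorem 4.4 and Corollary 4.6). *For every constant $\eta>0$ and all large $n$, an NROBP of width $2^{O(\sqrt{\log n})}$ agrees with majority on a $1-\eta$ fraction of the $n$-bit inputs. Width $2^{O(\sqrt{\log n})}$ also suffices for the coin problem with any bias $\beta\ge n^{-1/2}$.*

**Theorem 1.3** (Theorem 5.6 and Corollary 5.7). *If an NROBP of length $n\ge2$ and width $w$ solves the coin problem with bias $\beta$, then*
$$\beta\ge(2w)^{-O(w^2)}(\log n)^{1-w}.$$
*For each constant $w\ge2$, this is tight up to a constant factor.*

For $\beta=n^{-c}$, Theorem 1.3 forces $w=\Omega(\sqrt{\log n/\log\log n})$. Together with Theorem 1.1, this determines the space complexity.

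**Corollary 1.4.** *For every constant $0<c<1/2$, the nondeterministic space complexity of the coin problem with bias $n^{-c}$ is $\Theta(\log\log n)$.*

Two gaps remain. At $c=1/2$, we place the space only between $\Omega(\log\log n)$ and $O(\sqrt{\log n})$. For $c<1/2$, we determine the width only up to a polynomial.

**Other related work.** Multi-pass lower bounds for majority appear in [BGL+24].

Saving states by guessing a prime is classical for nondeterministic automata [Chr86]. Sinha and Thathachar [ST97] used approximate Chinese remaindering to compute thresholds, with programs that read the input many times. We use Valiant's amplifier [Val84]. The acceptance curve in Theorem 4.4 is the one that arises when majority is approximated by a random DNF, as in [OW07].

Our induction on the width follows the plan of [BV10, Ste13, SVW14]. The potential in Lemma 5.3 is a variant of the one used for regular programs in [BRRY14]. The closest result to Lemma 5.2 that we know is a bound of Lee, Pyne and Vadhan [LPV22] for regular programs, which scales with the acceptance probability. Replacing a segment by one bit in Theorem 5.6 is modeled on a reduction from differential privacy [KOV15].

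## 2 Proof Overview

### 2.1 Overview of the Upper Bounds

**Reading residues through an OR.** The sum $y$ of $\beta^{-2}$ signs typically ranges over about $1/\beta$ values. It is therefore enough to know $y$ modulo some $N\approx1/\beta$. If $N=q_1\cdots q_k$, a nondeterministic program can run counters modulo $q_1,\dots,q_k$ side by side, using only $\sum_i q_i$ states. The difficulty is that the counters cannot communicate. Only the OR of their decisions is visible.

Each counter converts its residue into an angle, in such a way that the angles add up to $2\pi y/N$. We mask the angles with random shifts whose sum is fixed, and let each counter decide from its masked angle. The probability that all of them reject is then
$$2^{-k}-2\cdot4^{-k}\sin(2\pi y/N).$$
Two primes already give constant advantage with $O(\beta^{-5/2})$ nodes. With the first $O(\log n/\log\log n)$ primes, the width is polylogarithmic and the advantage is $n^{-o(1)}$. Amplifying this advantage costs a factor $n^{o(1)}$ in the number of coins.

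**Accumulating the signal in a population.** At $\beta=n^{-1/2}$ there are no spare coins. We instead apply many independently drawn tests to the same block.

View the reachable states as a population. Each individual survives a block if its own test accepts, and a fixed birth rate cancels the term $2^{-k}$. The population is then multiplied by roughly $1+\delta\sin(2\pi y/N)$, for a small $\delta$. On short blocks the sine is nearly linear, so the logarithm of the population tracks the sum of all the coins.

A population of $2^{O(k)}$ is enough to control the noise, and each test has width about $kn^{1/(2k)}$. These costs balance at $k\approx\sqrt{\log n}$.

### 2.2 Overview of the Lower Bound

**A dichotomy for layers.** A layer consists of two Boolean $w\times w$ matrices. If one has no perfect matching, König's theorem factors it through $w-1$ states. A segment with $2\log n$ such layers therefore factors through $w-1$ states with high probability. To apply induction, we must show that a segment amplifies the bias by only $O_w(\log n)$.

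**Layers with perfect matchings.** A segment may contain arbitrarily many other layers. Along these, the number of ones in the running matrix product never decreases. While it stays constant, the columns of the product are merely permuted. So the segment breaks into $O(w^2\log n)$ stretches, each governed by partial permutations.

A walk under partial permutations can be reconstructed from either end. We may therefore apply the chain rule for entropy in both directions. The two resulting inequalities bound the amplification of each stretch by a random variable with an exponential tail, at a scale that depends only on $w$.

### 2.3 Outline of the paper

Section 3 defines the model. Section 4 proves the upper bounds, and Section 5 proves the lower bound. Appendix A contains a calculation from Section 4. Appendix B treats programs without false positives.

## 3 Preliminaries

Bits take values in $\{-1,1\}$, with $1$ standing for heads. We write $S=x_1+\dots+x_n$, and majority is the indicator of $S>0$. Logarithms written $\log$ are to base 2. Products of Boolean matrices are taken over the Boolean semiring.

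**Definition 3.1.** An *NROBP* $B$ of length $n$ and width $w$ consists of matrices $M_t(b)\in\{0,1\}^{w\times w}$ for $t\in[n]$ and $b\in\{-1,1\}$, a set of start states, and a set of accepting states. We put $B(x)=1$ if $M_1(x_1)\cdots M_n(x_n)$ has a one in a start row and an accepting column. Otherwise $B(x)=0$.

Let $\mathrm{acc}_B(p)$ be the probability that $B(x)=1$ when the bits are independent and equal $1$ with probability $p$. The *advantage* of $B$ at bias $\beta$ is
$$\mathrm{acc}_B(\tfrac12+\beta)-\mathrm{acc}_B(\tfrac12-\beta).$$
The program *solves* the coin problem if the first term is at least $2/3$ and the second is at most $1/3$. Advantage $2/3$ is sufficient for this, and advantage $1/3$ is necessary. A short program can be padded with identity layers.

We will draw programs at random and then fix the random choices by averaging. The final programs use no randomness.

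### 3.1 Networks of programs

Split the input into $m$ consecutive blocks. A *network* is a directed multigraph with levels $0,\dots,m$, some sources in level $0$, and some sinks in level $m$. Each edge goes from a level $j-1$ to level $j$, and is labeled by an NROBP on block $j$. A *free edge* is labeled by the width-one program that always accepts. The network accepts if all the labels on some source-to-sink path accept.

**Fact 3.2.** *If the labels on each block have total width at most $w$, the network is computed by an NROBP of width $w$.*

*Proof.* Run the labels on each block side by side. At the end of the block, redirect each transition into an accepting state of an edge $e$ to all start states of the edges leaving the head of $e$. Delete the other transitions of that layer. The start states come from the edges leaving sources, and the accepting states from the edges entering sinks. □

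## 4 Coin Problem Upper Bounds

### 4.1 The Residue Test

**Lemma 4.1** (Residue test). *Let $q_1,\dots,q_k$ be distinct primes with product $N$, and let $\ell\ge1$. There is a distribution over NROBPs of length $\ell$ and width $\sum_iq_i$ such that every fixed input with sum $y$ is rejected with probability*
$$2^{-k}-2\cdot4^{-k}\sin(2\pi y/N).$$

*Proof.* Let $u_i$ be an inverse of $N/q_i$ modulo $q_i$. The Chinese remainder theorem gives $\sum_iu_i/q_i\equiv1/N\pmod 1$. Draw angles $\theta_1,\dots,\theta_k$ uniformly subject to $\sum_i\theta_i\equiv\pi/2\pmod{2\pi}$. Independently, draw uniform $r_1,\dots,r_k\in[0,1]$.

The program is a disjoint union of $k$ counters, each with its own start state. Counter $i$ computes $y\bmod q_i$, which determines the angle $\phi_i=2\pi u_iy/q_i+\theta_i$. It rejects if $r_i\le(1+\cos\phi_i)/2$.

The probability that all counters reject is
$$2^{-k}\,\mathbb E\prod_i(1+\cos\phi_i)=2^{-k}\sum_{\epsilon\in\{-1,0,1\}^k}2^{-\|\epsilon\|_1}\,\mathbb E\,e^{\mathrm i\langle\epsilon,\phi\rangle}.$$
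The expectation vanishes unless all coordinates of $\epsilon$ are equal. Since $\sum_i\phi_i\equiv2\pi y/N+\pi/2$, the three remaining terms give the stated value. □

**Lemma 4.2.** *If $30\le N\le1/(16\beta)$, the residue test of length $\ell=N^2$ has expected advantage $\Omega(4^{-k}\beta N)$.*

*Proof.* Put $\alpha=2\pi/N$. When heads has probability $\frac12+\beta$,
$$\mathbb E\,e^{\mathrm i\alpha y}=(\cos\alpha+2\mathrm i\beta\sin\alpha)^\ell .$$
The modulus is at least $(\cos\alpha)^\ell\ge e^{-\alpha^2\ell}=e^{-4\pi^2}$. The argument is $\ell\arctan(2\beta\tan\alpha)$, which lies in $[2\pi\beta N,\,8\pi\beta N]\subseteq(0,\pi/2]$. Hence $\mathbb E\sin(\alpha y)=\Omega(\beta N)$. Reversing the bias negates this expectation, and Lemma 4.1 completes the proof. □

### 4.2 Polylogarithmic-Width NROBP Solving the Coin Problem

**Theorem 4.3.** *Let $\beta$ be sufficiently small, and put $L=\log(1/\beta)$. The coin problem with bias $\beta$ is solved by an NROBP of width $O(L^2/\log L)$ and length at most $\beta^{-2}\,2^{O(L/\log L)}$.*

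*Proof.* Let $q_1<q_2<\cdots$ be the primes, and take the largest $k$ with $N=q_1\cdots q_k\le1/(16\beta)$. Chebyshev's estimates give $q_{k+1}=O(L)$ and $k=O(L/\log L)$. By maximality, $\beta N>1/(16q_{k+1})$. The test of Lemma 4.2 therefore has width $O(L^2/\log L)$, length at most $\beta^{-2}$, and expected advantage $\Delta\ge2^{-O(L/\log L)}$.

Write its two acceptance probabilities as $a\pm\Delta/2$, and put $\psi=(\sqrt5-1)/2$. Use the test with probability $1/3$, always accept with probability $\psi-a/3$, and always reject otherwise. These are valid probabilities, and the acceptance probabilities become $\psi\pm\Delta/6$.

Now apply Valiant's formula $(z_1\wedge z_2)\vee(z_3\wedge z_4)$ to four independent copies on consecutive blocks. It maps an acceptance probability $z$ to $2z^2-z^4$. This map is increasing on $[0,1]$, its fixed points there are $0,\psi,1$, and its derivative at $\psi$ exceeds $1$. After $d=O(\log(2/\Delta))$ rounds, the two probabilities are above $5/6$ and below $1/6$.

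One round is a network of two paths. The first is labeled $z_1,z_2$, free, free, and the second is labeled free, free, $z_3,z_4$. By Fact 3.2, each round adds one to the width. The final width is $O(L^2/\log L)+d$, and the length is at most $4^d\beta^{-2}$. Some choice of the randomness has advantage at least $2/3$. □

### 4.3 Approximating Majority

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every $\eta>0$ and all sufficiently large $n$, some NROBP of width at most $2^{C\sqrt{\log n}}$ agrees with majority on a $1-\eta$ fraction of $\{-1,1\}^n$.*

*Proof.* Fix $\kappa=2/\eta$. All limits are taken as $n\to\infty$.

**The tests.** Let $s=\lceil\sqrt{\log n}\rceil$. By Bertrand's postulate, choose primes $q_i\in(2^{s+i-1},2^{s+i})$ for $i\in[s]$. Their product exceeds $n$. Take the largest $k$ with $N=q_1\cdots q_k\le8^{-s}\sqrt n$. For large $n$ we have $1\le k<s$, and therefore $N>32^{-s}\sqrt n$. Put
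$$\alpha=\frac{2\pi}N,\qquad \delta=\frac{\kappa}{\alpha\sqrt n},\qquad \ell=\Big\lfloor\frac{N^2}{\log n}\Big\rfloor .$$
Split the input into $m=\lceil n/\ell\rceil=2^{O(s)}$ blocks of length at most $\ell$. Let $y_j$ be the sum of block $j$, and define
$$\xi_j=\delta\sin(\alpha y_j),\qquad\Lambda_j=\prod_{i\le j}(1+\xi_i),\qquad \Lambda_0=1.$$

For large $n$, we have $\delta\le\kappa8^{-s}\le 2\cdot4^{-k}$. A *diluted test* is a residue test with probability $\delta/(2\cdot4^{-k})$, and always accepts otherwise. By Lemma 4.1, it rejects block $j$ with probability $r-\xi_j$, where $r=2^{k-1}\delta\le1/2$.

The following calculation is proved in Appendix A.

**Claim 4.5.** *There is a sequence $\epsilon_n\to0$ such that a $1-o(1)$ fraction of the inputs satisfy*
$$\Big|\ln\Lambda_m-\frac{\kappa S}{\sqrt n}+\frac{\kappa^2}2\Big|\le\epsilon_n\qquad\text{and}\qquad\frac1{\log n}\le\Lambda_j\le\log n\quad\text{for all }j.$$

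Call these inputs *typical*.

**The network.** Let $P=m\lceil\log n\rceil^2$ and $Q=P^5$. Each level has $Q$ vertices, and $P$ vertices of level $0$ are sources. Make the following choices independently.

1. Each vertex of level $j-1$ gets an edge to a uniformly random vertex of level $j$, labeled by a fresh diluted test.
2. With probability $r$, it also gets a free edge to a uniformly random vertex of level $j$.
3. Each vertex of level $m$ is a sink with probability $e^{\kappa^2/2}/P$.

By Fact 3.2, the width is at most $Q(1+\sum_{i\le k}q_i)=2^{O(s)}$. The constant in the exponent does not depend on $\eta$.

**The reachable vertices.** Fix a typical input. Consider a branching process $Z_0=P,Z_1,\dots,Z_m$. An individual of generation $j-1$ has one child with probability $1-r+\xi_j$ and, independently, a further child with probability $r$. Its number of children has mean $1+\xi_j$ and variance at most $1/2$.

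Thus $\mathbb EZ_j=P\Lambda_j$, and $Z_j/(P\Lambda_j)$ is a martingale. Since $\Lambda_{j-1}\le2\Lambda_j$,
$$\operatorname{Var}\frac{Z_m}{P\Lambda_m}\le\sum_{j=1}^m\frac{P\Lambda_{j-1}}{2P^2\Lambda_j^2}\le\frac{m\log n}P=o(1).\tag{1}$$

Assign to each child an independent uniform vertex of its level. Until two children receive the same vertex, this process is distributed exactly as the exploration of the vertices reachable through accepting edges.

The expected total number of children is at most $mP\log n=o(P^2)$. So with probability $1-o(1)$ there are at most $P^2$ of them. In that case, two receive the same vertex with probability at most $P^4/Q=o(1)$. By (1), the number of reachable vertices in level $m$ is $(1+o(1))P\Lambda_m$ with probability $1-o(1)$.

**The output.** The network rejects exactly when none of these vertices is a sink. Put $z=\kappa S/\sqrt n$. By Claim 4.5, and because $z\mapsto\exp(-e^z)$ is Lipschitz, the rejection probability is
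$$\exp(-e^z)+o(1),$$
uniformly over typical inputs.

For $z>0$ we have $\exp(-e^z)\le e^{-z}$, and for $z\le0$ we have $1-\exp(-e^z)\le e^z$. The network therefore disagrees with majority with probability at most $e^{-|z|}+o(1)$. By the central limit theorem, the average of $e^{-|z|}$ over all inputs tends to $\mathbb Ee^{-\kappa|G|}\le1/\kappa$, where $G$ is a standard Gaussian. The expected fraction of errors is at most $\eta/2+o(1)$, so some network errs on at most an $\eta$ fraction of the inputs. □

**Corollary 4.6.** *For every $0<\beta<1/2$, the coin problem with bias $\beta$ is solved by an NROBP of length $\lceil\beta^{-2}\rceil$ and width $2^{O(\sqrt{\log(1/\beta)})}$.*

*Proof.* Let $n=\lceil\beta^{-2}\rceil$. By Hoeffding's inequality, majority errs with probability at most $e^{-2}$ under either bias. For bounded $n$, compute it exactly. Otherwise use Theorem 4.4 with $\eta=10^{-4}$.

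The density of either biased distribution with respect to the uniform one has second moment $(1+4\beta^2)^n\le e^5$. By Cauchy–Schwarz, the program errs with probability at most $e^{-2}+\sqrt{e^5\eta}<1/3$. □

## 5 Coin Problem Lower Bound

We analyze partial permutations in Section 5.1, apply the result to segments of an NROBP in Section 5.2, and carry out the induction in Section 5.3. The input is uniform unless stated otherwise.

### 5.1 Partial permutation programs

**Definition 5.1.** A *partial permutation program* on $W$ states has a start state $V_0$. For each layer $t$ and each bit $b$, it has an injective map from a subset of $[W]$ to $[W]$. An input determines a walk $V_0,V_1,\dots$, which *dies* at time $t$ if the map for $(t,x_t)$ is undefined at $V_{t-1}$. We write $f_t(v)$ for the probability that the walk is alive and at $v$ after $t$ steps.

Conditioning on a general event of constant probability can shift the sum of $m$ bits by about $\sqrt m$. For these programs, the shift does not grow with $m$.

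**Lemma 5.2.** *If $g=f_m(v^*)>0$, then*
$$\big|\mathbb E[x_1+\dots+x_m\mid V_m=v^*]\big|\le16W\ln(1/g).$$

*Proof.* Let $\mathcal E$ be the event $V_m=v^*$. Let $a_t(v)$ be the probability of reaching $v^*$ at time $m$ from state $v$ at time $t$.

Extend the two maps of layer $t$ to permutations by adding dummy edges. This gives a bipartite multigraph on $2W$ vertices, in which each vertex meets one edge of each label. Let $F(e)$ be the probability, given $\mathcal E$, that the walk uses $e$. Then $F(e)=0$ for a dummy edge. For an original edge from $u$ to $v$,
$$F(e)=\frac{f_{t-1}(u)\,a_t(v)}{2g}.\tag{2}$$
Let $D_t$ be the sum of $\big(\sqrt{F(e)}-\sqrt{F(e')}\big)^2$ over the $2W$ vertices, where $e,e'$ are the two edges at the vertex.

**Entropy in both directions.** All entropies are in nats and conditioned on $\mathcal E$. Suppose that the edges at a vertex have values $s(1\pm\gamma)/2$. The vertex contributes $s(1-\sqrt{1-\gamma^2})\le s\gamma^2$ to $D_t$. A sign with mean $\gamma$ has entropy at most $\ln2-\gamma^2/2$. Summing over the two sides of the graph gives
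$$D_t\le2\big(\ln2-H(x_t\mid V_{t-1})\big)+2\big(\ln2-H(x_t\mid V_t)\big).$$

The state $V_{t-1}$ is a function of $x_{<t}$. Given $\mathcal E$, injectivity makes $V_t$ a function of $x_{t+1},\dots,x_m$. Hence
$$H(x_t\mid V_{t-1})\ge H(x_t\mid x_{<t}),\qquad H(x_t\mid V_t)\ge H(x_t\mid x_{t+1},\dots,x_m).$$
By the chain rule, each right-hand side sums over $t$ to $H(x_1,\dots,x_m)=m\ln2-\ln(1/g)$. Therefore
$$\sum_tD_t\le4\ln(1/g).\tag{3}$$

**Cancellation around cycles.** The graph of layer $t$ is a disjoint union of cycles with alternating labels. Take one cycle $e_1,\dots,e_{2j}$, where $j\le W$. With indices read cyclically, put
$$z_i=\sqrt{F(e_i)},\qquad z_*=\min_iz_i,\qquad\Gamma=\sum_i|z_{i+1}-z_i|.$$
Every $z_i$ lies in $[z_*,z_*+\Gamma/2]$. Up to sign, the cycle contributes $\sum_i(-1)^iz_i^2$ to $\mathbb E[x_t\mid\mathcal E]$.

If $z_*=0$, let $\varphi(z)=z^2$. If $z_*>0$, let $\varphi(z)=z^2-2z_*^2\ln z$. In the second case the cycle has no dummy edges. Its odd edges and its even edges each cover every vertex of the cycle once, so (2) gives $\sum_i(-1)^i\ln z_i=0$. In both cases,
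$$\sum_i(-1)^iz_i^2=\sum_i(-1)^i\varphi(z_i).$$
On $[z_*,z_*+\Gamma/2]$ we have $0\le\varphi'(z)\le4(z-z_*)\le2\Gamma$. Pairing consecutive terms and applying Cauchy–Schwarz gives
$$\Big|\sum_i(-1)^iz_i^2\Big|\le2\Gamma^2\le4W\sum_i(z_{i+1}-z_i)^2 .$$
Summing over the cycles yields $|\mathbb E[x_t\mid\mathcal E]|\le4WD_t$. The lemma follows from (3). □

We will apply Lemma 5.2 to the position from which the walk dies. The next lemma shows that this position rarely has small probability, however long the program is.

**Lemma 5.3.** *Suppose that both maps of the last layer are empty. Let $\tau$ be the time of death, and let $\rho=f_{\tau-1}(V_{\tau-1})$. For every $0<\gamma\le1$,*
$$\Pr[\rho\le\gamma^{W+1}]\le5W^2\gamma .$$

*Proof.* We may assume $\gamma\le1/2$. We divide the layers into consecutive epochs. At the start of an epoch, one of the $W+1$ intervals $(\gamma^{i+1},\gamma^i]$, for $0\le i\le W$, contains none of the current probabilities $f_t(v)$. Put $h=\gamma^i$. Call a state *heavy* if its probability exceeds $h$, and *light* if its probability is at most $\gamma h$.

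A layer is *calm* if both maps are defined on all the heavy states and send them onto the same set. After a calm layer, the states of that set are heavy, because their probabilities are averages of two heavy values. All other states are light. The epoch ends with its first layer that is not calm, or with the last layer of the program.

If $\rho\le\gamma^{W+1}$, the walk dies from a light state. Calm layers send heavy states to heavy states, so the walk was already at a light state when that epoch began. Therefore
$$\Pr[\rho\le\gamma^{W+1}]\le\sum_{\text{epochs}}W\gamma h.\tag{4}$$

Let $\Phi_j$ be the sum of the $j$ largest current probabilities. After a layer, the probability of a set of $j$ states is the average of the probabilities of its two preimages. Each preimage has at most $j$ elements, so no $\Phi_j$ ever increases.

Suppose that a layer is not calm, and let $j$ be the number of heavy states. For any set of $j$ states, at least one preimage differs from the heavy set. That preimage has probability at most $\Phi_j-(h-\gamma h)$. Hence $\Phi_j$ drops by at least $h/4$.

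Initially $\sum_j\Phi_j=W$. The values of $h$ over all epochs but the last thus sum to at most $4W$, and the last is at most $1$. Substituting in (4) proves the lemma. □

**Corollary 5.4.** *In the setting of Lemma 5.3, let $R=\mathbb E[x_1+\dots+x_\tau\mid\tau,V_{\tau-1},x_\tau]$. For an absolute constant $C_1$,*
$$\mathbb E\exp\big(|R|/(C_1W^3)\big)\le2 .$$

*Proof.* Lemma 5.2 gives $|R|\le1+16W\ln(1/\rho)$. Lemma 5.3 gives $\Pr[\rho^{-1/(2W+2)}\ge u]\le5W^2/u^2$ for $u\ge1$, so $\mathbb E\rho^{-1/(2W+2)}\le6W^2$. For $C_1\ge64$, Jensen's inequality bounds the required expectation by $e^{1/C_1}(6W^2)^{64/(C_1W)}$. This is at most $2$ for all $W$ once $C_1$ is large enough. □

### 5.2 Segments with few narrow layers

View a Boolean matrix as a bipartite graph. A layer of an NROBP is *narrow* if at least one of its two matrices has no perfect matching.

**Lemma 5.5.** *Consider consecutive layers $1,\dots,m$ of a width-$w$ NROBP, at most $K$ of which are narrow. Let $X$ be their product on a uniform input, and let $\sigma(X)=\mathbb E[x_1+\dots+x_m\mid X]$. Then*
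$$\mathbb E\exp\big(|\sigma(X)|/(C_1w!^3)\big)\le2^{(K+1)(w^2+1)}.$$

*Proof.* Let $X_t$ be the product of the first $t$ matrices, with $X_0=I$. For each layer that is not narrow, fix permutation matrices $\Pi_t(b)\le M_t(b)$, where the order is entrywise. At such a layer, $X_t\ge X_{t-1}\Pi_t(x_t)$.

Call time $t$ a *break* if layer $t$ is narrow, if $t=m$, or if $X_t\ne X_{t-1}\Pi_t(x_t)$. At a layer that is not narrow, the number of ones in the product cannot decrease. It strictly increases at a break of the third kind. Every input therefore has at most $J=(K+1)(w^2+1)$ breaks.

The *record* of an input is the list of triples $(t,X_{t-1},x_t)$ over its breaks. It determines $X$.

Condition on the first $i-1$ entries of the record. Let $s$ be the time of the last of these breaks, with $s=0$ when $i=1$. The matrix $X_s$ is now known, and the later bits are still uniform.

If $s<m$, the product follows a partial permutation program until the next break. Its states are the at most $w!$ matrices obtained by permuting the columns of $X_s$. Its map for $(t,b)$ is $Y\mapsto Y\Pi_t(b)$, defined exactly when that step would not be a break. The walk dies at the next break. Let $R_i$ be the variable of Corollary 5.4 for this program, and let $R_i=0$ if there are fewer than $i$ breaks.

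The inputs with a given record form a product set, with one factor for each stretch between breaks. Consequently
$$\mathbb E[x_1+\dots+x_m\mid\text{record}]=\sum_{i=1}^JR_i .$$
Each $R_i$ is determined by the first $i$ entries. Applying Corollary 5.4 conditionally, once for each $i$, gives
$$\mathbb E\exp\Big(\sum_i|R_i|/(C_1w!^3)\Big)\le2^J.$$
Since $X$ is a function of the record, Jensen's inequality completes the proof. □

### 5.3 Reducing the width

Call a $w\times w$ Boolean matrix *thin* if it is the product of a $w\times(w-1)$ matrix and a $(w-1)\times w$ matrix. If a matrix has no perfect matching, König's theorem covers its ones by $w-1$ rows and columns in total, so it is thin. Any product with a thin factor is thin.

**Theorem 5.6.** *There is an absolute constant $C$ such that every NROBP of length $n\ge2$ and width $w$ has advantage at most $(2w)^{Cw^2}(\log n)^{w-1}\beta$ at bias $\beta$.*

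*Proof.* Let $A(w)$ be the maximum of $|\mathbb E[B(x)\sum_tx_t]|$ over NROBPs of width at most $w$ and length at most $n$. A program of width one is zero or a conjunction of literals, so $A(1)\le\max_j j2^{-j}=1/2$. Now let $B$ have width $w\ge2$.

**Cutting into segments.** Put $K=\lceil2\log n\rceil$. Cut the layers into $r\le n$ consecutive segments. Each has exactly $K$ narrow layers, except that the last may have fewer. Let $X_j$ be the product of segment $j$, let $\mu_j$ be its distribution, and let $\sigma_j$ be the function from Lemma 5.5. The $X_j$ are independent and determine $B(x)$, so
$$\mathbb E\Big[B(x)\sum_tx_t\Big]=\sum_j\mathbb E[B(x)\,\sigma_j(X_j)].$$

Take $T=C_2\,w!^3w^2\log n$ for a large absolute constant $C_2$. By Lemma 5.5 and Markov's inequality, $\Pr[|\sigma_j|>T]\le n^{-2}$. Let $\tilde\sigma_j$ be $\sigma_j\mathbf 1_{|\sigma_j|\le T}$ minus its mean. Since $\sigma_j$ has mean zero and $|\sigma_j|\le n$,
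$$\mathbb E\tilde\sigma_j=0,\qquad|\tilde\sigma_j|\le2T,\qquad\mathbb E|\sigma_j-\tilde\sigma_j|\le2/n .$$

**Replacing each segment by one bit.** Both $\mu_j^{\pm}=(1\pm\tilde\sigma_j/(2T))\mu_j$ are probability distributions. Draw matrices $X_j^+\sim\mu_j^+$ and $X_j^-\sim\mu_j^-$, all independently. They are the layers of a random NROBP $B'$ of length $r$, with the same start and accepting states as $B$.

For a uniform input $z$ to $B'$, the selected matrices $X_j^{z_j}$ are independent with distributions $\mu_j$. Moreover, $\mathbb E[z_j\mid X_j^{z_j}=X]=\tilde\sigma_j(X)/(2T)$. It follows that
$$\Big|\mathbb E\Big[B(x)\sum_tx_t\Big]\Big|\le2+2T\,\Big|\mathbb E_{B',z}\Big[B'(z)\sum_jz_j\Big]\Big|.\tag{5}$$

**Removing one state.** For $j<r$, a matrix drawn from $\mu_j$ is thin except with probability $2^{-K}$. Since $\mu_j^\pm\le2\mu_j$, all matrices in the first $r-1$ layers of $B'$ are thin except with probability $4r2^{-K}\le4/n$. The exceptional event contributes at most $4$ to the last expectation in (5).

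Suppose that they are all thin, and fix the bits $z_j$ with $j$ even. Any two consecutive unfixed layers are now separated by a fixed thin matrix. Factor that matrix through $w-1$ states, and absorb its factors into the neighboring layers. At the two ends, use a single start state and a single accepting state. The result is an NROBP of width $w-1$ in the odd bits.

The odd bits therefore contribute at most $A(w-1)$ to the expectation, and so do the even bits. Thus
$$A(w)\le2+2T\big(2A(w-1)+4\big).$$
This implies $A(w)+3\le4T\,(A(w-1)+3)$. Iterating gives
$$A(w)\le(2w)^{O(w^2)}(\log n)^{w-1}.\tag{6}$$

**From correlation to advantage.** We use a standard restriction argument; see Tal's lemma in [Agr20, Lemma 3.2]. Let $p\in[1/4,3/4]$. Leave each bit free with probability $1/2$. Otherwise fix it, to $1$ with probability $2p-1/2$. If the free bits equal $1$ with probability $1/2+2\epsilon$, then overall the bits equal $1$ with probability $p+\epsilon$.

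Restrictions do not increase the width, and every program satisfies $\mathrm{acc}'_B(1/2)=2\,\mathbb E[B(x)\sum_tx_t]$. Differentiating at $\epsilon=0$ gives $|\mathrm{acc}'_B(p)|\le4A(w)$. For $\beta\le1/4$, the advantage is therefore at most $8\beta A(w)$, and (6) applies. For larger $\beta$ the theorem is trivial. □

**Corollary 5.7.** *For each constant $w\ge2$, the smallest bias for which a length-$n$, width-$w$ NROBP solves the coin problem is $\Theta_w((\log n)^{1-w})$.*

*Proof.* The lower bound is Theorem 5.6. For the upper bound we use the following result of [Ama09, BV10]. For each constant $w\ge2$, some read-once formula on at most $n$ variables, with $w$ alternating levels of AND and OR gates, solves the coin problem with bias $O_w((\log n)^{1-w})$.

Passing to the dual formula if necessary, we may assume that the top gate is an AND. An AND of variables has NROBP width one, and an OR of variables has width two. An AND of subformulas on consecutive blocks does not increase the width. An OR adds at most two states, one for waiting to begin and one for having succeeded. By induction in steps of two levels, the formula has width at most $w$. □

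## References

[Agr20] R. Agrawal. Coin theorems and the Fourier expansion. *Chicago Journal of Theoretical Computer Science*, 2020. arXiv:1906.03743.

[Ama09] K. Amano. Bounds on the size of small depth circuits for approximating majority. *ICALP*, 2009.

[BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. *STOC*, 2024.

[BGW20] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[BGZ21] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021. ECCC TR21-083.

[BRRY14] M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 43(3), 2014.

[BV10] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

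[Chr86] M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science*, 47, 1986.

[KOV15] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[LPV22] C. H. Lee, E. Pyne and S. Vadhan. Fourier growth of regular branching programs. *RANDOM*, 2022.

[OW07] R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.

[ST97] R. K. Sinha and J. S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 55(3), 1997.

[Ste13] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[SVW14] T. Steinke, S. Vadhan and A. Wan. Pseudorandomness and Fourier growth bounds for width-3 branching programs. *RANDOM*, 2014. arXiv:1405.7028.

[Val84] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3), 1984.

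## A Proofs from Section 4

*Proof of Claim 4.5.* For a uniform input, the $\xi_j$ are independent and symmetric, with $|\xi_j|\le\delta=o(1)$. Let $\zeta_j=\delta\alpha y_j$. Then $\sum_j\zeta_j=\kappa S/\sqrt n$ and $\sum_j\mathbb E\zeta_j^2=\kappa^2$.

We have $|\sin u-u|\le|u|^3/6$, and a sum of $d$ signs has sixth moment at most $15d^3$. Therefore
$$\sum_j\mathbb E(\xi_j-\zeta_j)^2\le\delta^2\alpha^6\ell^2n=\kappa^2(\alpha^2\ell)^2=o(1).$$
The differences $\xi_j-\zeta_j$ are independent with mean zero. So $\sum_j\xi_j-\kappa S/\sqrt n\to0$ in probability.

The same estimate gives $\sum_j\mathbb E\xi_j^2\to\kappa^2$. Also $\operatorname{Var}(\sum_j\xi_j^2)\le\delta^2\kappa^2=o(1)$, so $\sum_j\xi_j^2\to\kappa^2$ in probability. The first assertion now follows from
$$\ln\Lambda_m=\sum_j\xi_j-\big(\tfrac12+O(\delta)\big)\sum_j\xi_j^2 .$$

For the second assertion, note that
$$\max_j|\ln\Lambda_j|\le\max_j\Big|\sum_{i\le j}\xi_i\Big|+\sum_i\xi_i^2 .$$
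Since $\sum_i\mathbb E\xi_i^2\le\kappa^2$, the inequalities of Kolmogorov and Markov show that the right-hand side exceeds $\ln\log n$ with probability $o(1)$. □

## B Polynomial Width Is Needed Without False Positives

**Proposition B.1.** *Suppose that an NROBP of length $n$ accepts at least a quarter of the inputs, and accepts no input with $S<0$. Then its width is $\Omega(n^{1/8})$.*

*Proof.* For a state $v$ that is reachable at time $t$, let $m_t(v)$ be the least sum of a prefix that reaches it. Along an accepting path $v_0,\dots,v_n$ for $x$, define the *slack* of step $t$ as
$$m_{t-1}(v_{t-1})+x_t-m_t(v_t).$$
The slacks are nonnegative integers. Since $m_0(v_0)=0$ and $m_n(v_n)\ge0$, they add up to at most $S$.

By Chebyshev's inequality, at least a $1/4-1/9>1/8$ fraction of the inputs are accepted and have $S\le3\sqrt n$. Take $r=\lceil6\sqrt n\rceil$ disjoint blocks of length $\ell=\lfloor n/r\rfloor$. For each such input, at least half of the blocks have no slack.

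The sum of a block with no slack is a difference of two values $m_t(v)$, one at each end of the block. It therefore lies in a set of at most $w^2$ integers that depends only on the block. For a uniform input, this happens with probability at most $w^2/\sqrt\ell$. Averaging over the blocks gives $w^2/\sqrt\ell\ge1/16$, and so $w=\Omega(n^{1/8})$. □
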